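# Large-update interior-point methods with a logarithmic kernel and a fixed number of constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Hua proposed a modified logarithmic kernel function for linear optimization and stated an $O(\sqrt n\log\frac n\varepsilon)$ iteration bound for the resulting large-update method. Their estimate treats as constant a parameter $\lambda$ that their argument needs to be of order $\sqrt n$. We ask how large this factor really has to be when the number $m$ of equality constraints is fixed. Let $d=\lfloor m/2\rfloor$, and let the method start on the central path, with a constant update parameter and a threshold proportional to $n$. For a suitable $\lambda$, their step size, shortened whenever the scaled iterate would cross a prescribed lower bound, gives $\tilde O(n^{1-1/(2d+4)}\log\frac n\varepsilon)$ iterations. For $m\ge4$ there are problems on which every step size rule that multiplies no variable by more than a fixed factor per step needs $\tilde\Omega(n^{1-1/(2d-1)})$ iterations. For such rules the best exponent is therefore $1-1/(m+O(1))$, and the square-root bound fails already with four constraints. Both results also hold for the classical logarithmic kernel.

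**Keywords** Linear programming · Interior-point methods · Kernel function · Iteration complexity · Fixed dimension

**Mathematics Subject Classification** 90C05 · 90C51 · 52B05

## 1 Introduction

Since Karmarkar's work [1], primal-dual interior-point methods (IPMs) have become a standard tool for linear optimization (LO). With the logarithmic barrier, small-update methods need $O(\sqrt n\log\frac n\varepsilon)$ iterations. Large-update methods perform better in practice, but their standard bound is $O(n\log\frac n\varepsilon)$ [2].

The known improvements change the search direction. Hung and Ye [3] add higher-order terms, and Ai and Zhang [4] split the Newton direction into two parts. Peng et al. [5] and Bai et al. [6] use kernel functions with steeper barriers and reach $O(\sqrt n\log n\log\frac n\varepsilon)$. On the negative side, Todd and Ye [7] showed that long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the duality gap by a constant factor. Deza et al. [8] constructed central paths with nearly $\sqrt n$ sharp turns. The exponential lower bound of Allamigeon et al. [9] concerns a very large reduction of the gap, and [10] compares path following with the simplex method.

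Liu and Hua [11] kept a barrier of logarithmic type. They introduced the kernel function
$$\psi(t)=\frac{t^2-1}{2}+2\ln\Big(1+\frac1t\Big)-2\ln2,\qquad t>0,\tag{1}$$
and derived the bound $O(\lambda\sqrt n\log\frac n\varepsilon)$. Here $\lambda=1+1/t_0$, and $t_0$ is a lower bound on the arguments at which the kernel is estimated. They then treated $\lambda$ as a constant. Their proof, however, needs $\lambda$ of order $\sqrt n$ (Remark 3.3). We ask what the true size of this factor is if the direction is left unchanged.

The answer depends on the number $m$ of equality constraints. Fix $m$ and put $d=\lfloor m/2\rfloor$. Assume a start on the central path, a constant update parameter and a threshold proportional to $n$. We prove two bounds.

- The step size of [11], safeguarded by a suitable lower bound $t_0$ on the scaled iterate, gives $\tilde O(n^{1-1/(2d+4)}\log\frac n\varepsilon)$ iterations (Theorem 6.1).
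- If $m\ge4$ and no step multiplies a variable by more than a fixed factor, then reducing the gap by a constant factor can take $\tilde\Omega(n^{1-1/(2d-1)})$ iterations, however the step sizes are chosen (Theorem 6.2).

For these step size rules, the factor that must replace $\lambda$ is thus $n^{1/2-1/(m+O(1))}$. To our knowledge, no $o(n)$ bound was known for this method in general fixed dimension, with either (1) or the classical kernel. We also know of no published lower bound beyond order $\sqrt n$ for a constant-factor reduction of the gap. These results describe the large-update method itself. Other IPMs, such as that of [12], have much better bounds when $m$ is small.

Several tools come from elsewhere. The safeguard is the wide-neighborhood step of Kojima et al. [13]. The covering in Lemma 4.3 uses McMullen's upper bound theorem [14] and follows the link between flags and Hilbert volume in [15]. Lemma 4.5 is the determinant argument used for the eluder dimension of linear models [16]. The hard problems are modeled on deformed products [17], and the idea of measuring a run by a Riemannian length is taken from [18].

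Section 2 describes the algorithm, and Section 3 collects properties of the kernel. Section 4 analyzes the safeguarded step, and Section 5 constructs the hard problems. The iteration bounds are derived in Section 6, and Section 7 concludes.

Products, quotients, roots and inequalities of vectors are componentwise. The all-one vector is $e$, the $i$th unit vector is $e_i$, and $\|\cdot\|$ is the 2-norm. Implied constants may depend on $m$ and on the fixed parameters $\theta,\tau_0,\Gamma$ introduced below, and $n$ is sufficiently large in terms of these. A tilde hides powers of $\log n$.

## 2 The generic interior-point algorithm

We consider the pair
$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$. We assume that both problems are strictly feasible and that a point on the central path is given. After scaling, this point is $x=s=e$ with $\mu=1$. The self-dual embedding is not used, because it changes $m$.

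For a kernel function $\psi$, put
$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_j\psi(v_j),\qquad \delta=\tfrac12\|\psi'(v)\|,\qquad g(t)=-t\psi'(t).$$
The search direction solves
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu g(v).\tag{2}$$
The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal and sum to $-\psi'(v)$. Hence
$$\|d_x\|^2+\|d_s\|^2=4\delta^2.\tag{3}$$
The algorithm is given in Fig. 1. We fix $\theta\in(0,1)$ and $\tau_0>0$, and take $\tau=\tau_0n$.

```
Input: threshold τ, accuracy ε, update parameter θ
x := e;  s := e;  μ := 1
while nμ ≥ ε do
    μ := (1 − θ)μ
    while Ψ(v) > τ do
        solve (2) and choose a step size α > 0
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```
**Fig. 1** Generic algorithm

The step size in [11] is
$$\tilde\alpha=\frac1{(12\lambda+2)\delta}.\tag{4}$$
Given $t_0\in(0,1)$ and an iterate with $v\ge t_0e$, we use the following safeguarded version:
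$$\alpha=\max\big\{a\le\tilde\alpha:\ (v+a'd_x)(v+a'd_s)\ge t_0^2e\ \text{ for all }a'\in[0,a]\big\}.\tag{5}$$
The step is *full* if $\alpha=\tilde\alpha$, and *shortened* otherwise.

The lower bound covers a much larger class of steps. For $\Gamma>1$, a step is *$\Gamma$-bounded* if the new iterate satisfies $0<x_+\le\Gamma x$ and $0<s_+\le\Gamma s$.

## 3 Properties of the kernel and barrier functions

Throughout, $\psi(1)=0$ and $\psi'(t)=t-\phi(t)/t$, where $\phi$ is continuously differentiable on $(0,\infty)$ and
$$\phi(1)=1,\qquad 0\le\phi\le2,\qquad -2\le\phi'\le0.\tag{6}$$
The choice $\phi(t)=2/(1+t)$ gives (1), and $\phi\equiv1$ gives the classical logarithmic kernel. Note that $g(t)=\phi(t)-t^2$.

**Lemma 3.1** *The following hold.*

(a) $1\le\psi''(t)\le1+2/t+2/t^2$, $\ |\psi'(t)|\le\max\{t,2/t\}$, *and* $\psi(\sqrt{t_1t_2})\le\frac12(\psi(t_1)+\psi(t_2))$.

(b) $1-t^2\le g(t)\le2$ *for* $t\le1$, *and* $2(1-t^2)\le g(t)\le1-t^2$ *for* $t\ge1$. *Also* $|g'(t)|\le2+2t$.

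(c) $\delta\ge\sqrt{\Psi(v)/2}$ *and* $\|v\|\le\sqrt n+\sqrt{2\Psi(v)}$.

(d) *If $\Psi(v)\le\tau$, then $\Psi(v/\sqrt{1-\theta})=O(n)$.*

**Proof** We have $\psi''=1+\phi/t^2-\phi'/t$. Moreover $t\psi''+\psi'=-g'>0$, so $\psi$ is a convex function of $\ln t$. Together with (6) this gives (a) and (b), where for $t\ge1$ we use $\phi(t)\ge1-2(t-1)\ge2-t^2$. From $\psi''\ge1$ we get $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$, which gives (c). Finally, $\psi'(t)\le t$ implies $\Psi(v/\sqrt{1-\theta})\le\Psi(v)+\frac{\theta}{2(1-\theta)}\|v\|^2$, and (d) follows from (c). $\square$

**Lemma 3.2** *Let $\sigma$ be either $\alpha\Delta x/x$ or $\alpha\Delta s/s$. After a step of size $\alpha$,*
$$v_+^2=v^2+\alpha g(v)+\alpha^2d_xd_s=v^2(e-\sigma^2)+\alpha g(v)(e+\sigma).\tag{7}$$

**Proof** We have $v_+^2=(v+\alpha d_x)(v+\alpha d_s)$. One factor equals $v(e+\sigma)$, and the other equals $v(e-\sigma)+\alpha g(v)/v$. $\square$

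**Remark 3.3** For the kernel (1), let $\rho$ be the inverse of $-\frac12\psi'$ on $(0,1]$. Inequality (23) of [11] is derived under the condition $\rho(z)\ge t_0$, with $\lambda=1+1/t_0$. Lemma 4.7 of [11] applies it with $z=2\delta$. Since $\rho(z)\sim1/z$ as $z\to\infty$, this requires $\lambda=\Omega(\delta)$. By Lemma 3.1(c), $\delta=\Omega(\sqrt n)$ in every inner iteration.

The steps considered in [11] are 2-bounded under the assumptions made there. Indeed, the default step $\bar\alpha=(\rho(\delta)-\rho(2\delta))/(2\delta)$ satisfies $2\bar\alpha\delta<\rho(\delta)\le\min_jv_j$. By (3), it and all shorter steps are 2-bounded. The same is true of (4) whenever $v\ge e/(\lambda-1)$.

## 4 Analysis of the algorithm

In this section the step size is (5), with
$$M=n^{1/(2d+4)},\qquad L=(\log n)^{m+2},\qquad h=\frac1{6\lambda+1}=\frac M{\sqrt n},\qquad t_0=Lh.\tag{8}$$
For large $n$ we have $t_0\le1/8$. We write $w=v^2$, and $h_k=2\alpha_k\delta_k\le h$ for the scaled length of step $k$.

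Full steps are easy to count. To count the shortened ones, we show that only $O(M)$ components of $v$ are small at any time. This lets us group the iterates into few classes, on each of which $s$ is constant up to a factor 3. A rank argument then limits the number of shortened steps in each class.

### 4.1 Decrease of the barrier function

**Lemma 4.1** *The algorithm is well defined and keeps $v\ge t_0e$. Each step is $(1+1/L)$-bounded and satisfies*
$$\alpha_k=O(M/n),\qquad\|v^{k+1}-v^k\|\le h_k,\qquad\Psi(v^{k+1})\le\Psi(v^k)-\alpha_k\delta_k^2.$$
*Moreover $\|v\|=O(\sqrt n)$ throughout, and $\sum_kh_k=O(\sqrt n)$ in each outer iteration.*

**Proof** Since $g(t_0)>0$, (7) shows that (5) gives a positive step. Updates of $\mu$ only increase $v$. By (3), each variable changes by a fraction at most $h/t_0=1/L$ of its value. Each component of $v_+$ lies between those of $v+\alpha d_x$ and $v+\alpha d_s$, so $\|v_+-v\|\le h_k$. Since $\delta=\Omega(\sqrt n)$, we have $\alpha\le h/(2\delta)=O(M/n)$.

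On $[t_0/2,\infty)$ we have $\psi''\le9/t_0^2$. Lemma 3.1(a) and Taylor's formula give
$$\Psi(v_+)-\Psi(v)\le-2\alpha\delta^2+\frac{9h_k^2}{4t_0^2}\le-2\alpha\delta^2+\frac{9\sqrt n}{2L^2M}\,\alpha\delta\le-\alpha\delta^2.$$
By Lemma 3.1(d), $\Psi=O(n)$ throughout, so $\|v\|=O(\sqrt n)$. Each step lowers $\Psi$ by at least $h_k\delta_k/2=\Omega(h_k\sqrt n)$, which proves the last claim. $\square$

**Lemma 4.2** *At every iterate, $\delta=O(\sqrt n)$ and only $O(M)$ components of $v$ are below $1/2$. Every step satisfies $\|\alpha^2d_xd_s\|_1=O(M\alpha)$.*

**Proof** Choose a constant $C_1$ such that $\|v\|+5\sqrt n\le2C_1\sqrt n$ throughout. Put $\Phi=\sum_j\max\{1-w_j,0\}$. We show by induction that $\Phi\le C_1M$. This holds at the start, and updates of $\mu$ do not increase $\Phi$.

If $\Phi\le C_1M$, then at most $2C_1M$ components are below $1/2$. By Lemma 3.1(a),
$$2\delta\le\|v\|+4\sqrt n+2\sqrt{2C_1M}/t_0\le2C_1\sqrt n.$$
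Hence $\|\alpha^2d_xd_s\|_1\le h_k^2/2\le\alpha\delta h\le C_1M\alpha$. Since $\alpha\le1/2$, Lemma 3.1(b) and (7) give $\Phi_+\le(1-\alpha)\Phi+C_1M\alpha\le C_1M$. $\square$

### 4.2 Grouping the iterates

Fix an outer iteration, and rescale so that $\mu=1$ and $w=xs$. Group its iterates into *windows* according to the integer part of $8\sum_{k'<k}h_{k'}$. There are $O(\sqrt n)$ windows. The steps between two iterates of one window have total scaled length at most $1/8$.

For a given window, denote the first iterate by the superscript 0, and put $G=\{j:v_j^0<1/2\}$. Then $|G|=O(M)$. Throughout the window, $v_j\le5/8$ for $j\in G$ and $v_j\ge3/8$ for $j\notin G$.

**Lemma 4.3** *Each window can be divided into $O(M^d\log^{m+1}n)$ classes such that $s^l\le3s^k$ for all $k,l$ in the same class.*

**Proof** For $j\notin G$, the relative changes of $s_j$ in the window have absolute values summing to at most $1/3$. So $s_j/s_j^0\in[2/3,3/2]$, and these components satisfy the claim for any division.

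For the other components we use orthogonality:
$$(x^k)^Ts^l+(x^l)^Ts^k=(x^k)^Ts^k+(x^l)^Ts^l=O(n).$$
It gives $s_j^l/s_j^k=O(n/t_0^2)\le n^2$. Thus the vectors $(s_j^k/s_j^0)_{j\in G}$ lie in $[n^{-2},n^2]^G$, and also in an affine space of dimension at most $m$. Intersect this space with a box whose lower bounds are generic numbers in $(0,n^{-2})$ and whose upper bounds are generic numbers in $(n^2,2n^2)$. The result is a simple polytope with at most $2|G|$ facets.

By the upper bound theorem [14], a polytope of dimension at most $m$ with $O(M)$ facets has $O(M^d)$ vertices. Since ours is simple, its barycentric subdivision has at most $m!$ simplices per vertex.

For each iterate, record a simplex that contains it. For each barycentric coordinate, record either that it is below $n^{-5}$ or the dyadic interval in which it lies. There are $O(M^d\log^{m+1}n)$ records. All points of the polytope have components in $(0,2n^2)$. Hence two iterates with the same record satisfy
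$$s_j^l/s_j^0\le2s_j^k/s_j^0+2(m+1)n^{-3}\le3s_j^k/s_j^0\qquad(j\in G).\qquad\square$$

**Lemma 4.4** *Let $k<l$ lie in one window. Put $T=\alpha_k+\dots+\alpha_{l-1}$ and $E=w^l-w^k-Tg(v^k)$. Then*
$$\|E/v^k\|=O\big(\sqrt{MT}+T\sqrt M/t_0\big).$$

**Proof** By (7), $E=E'+E''$, where
$$E'=\sum_{k\le p<l}\alpha_p\big(g(v^p)-g(v^k)\big),\qquad E''=\sum_{k\le p<l}\alpha_p^2d_x^pd_s^p.$$
Since $\|v^p-v^k\|\le1/8$, Lemma 3.1(b) gives $\|E'/v^k\|=O(T/t_0)$. By Lemma 4.2, $\|E''\|_1=O(MT)$. Also $\|E''\|_\infty\le\sum_p h_p^2/2\le1$. So the components outside $G$ contribute $O(MT)$ to $\|E''/v^k\|^2$.

Let $j\in G$. Each term of $E_j''$ is at most $\alpha_p^2\psi'(v_j^p)^2/4\le\alpha_p^2/t_0^2\le\alpha_p$, so $E_j''\le T$. On the other hand,
$$E_j''=w_j^l-w_j^k-\sum_p\alpha_pg(v_j^p)\ge-w_j^k-2T.$$
Therefore $|E_j''|\le2w_j^k$ or $|E_j''|\le4T$. In both cases $(E_j'')^2/w_j^k\le2|E_j''|+16T^2/t_0^2$. Summing over $G$ finishes the proof. $\square$

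### 4.3 Counting the shortened steps

A step is shortened only if some small component of $s$ has a large velocity. If the algorithm returns to the same class much later, the average velocity of that component in between was small. Both velocities are nearly values of one polynomial in $y$. The next lemma limits how often this can happen.

**Lemma 4.5** *Let $F$ be a real $N\times N$ matrix of rank at most $R$. Suppose that $|F_{pq}|\le n$, $|F_{pp}|\ge1/2$ and $\sum_{q>p}F_{pq}^2\le1$ for all indices. Then $(9/8)^N\le(1+N^2n^2)^R$.*

**Proof** Let $f_q$ be the columns of $F$, and put $S_p=I+\sum_{q>p}f_qf_q^T$. Then $e_p^TS_pe_p\le2$. By the Cauchy–Schwarz inequality, $f_p^TS_p^{-1}f_p\ge F_{pp}^2/2\ge1/8$. Hence $\det S_{p-1}\ge\frac98\det S_p$. Now use $S_N=I$ and $\det S_0=\det(I+FF^T)\le(1+N^2n^2)^R$. $\square$

**Lemma 4.6** *Only $O(L^3M\log n)$ shortened steps start in any one class.*

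**Proof** Let step $k$ be shortened. Some component $i=i(k)$ has $v_i^{k+1}=t_0$, and so $t_0\le v_i^k\le2t_0$. Put $\nu_k=|(d_s^k)_i|$. The second form of (7) gives $\alpha_k^2\nu_k^2\ge\alpha_kg(v_i^k)(1-1/L)\ge\alpha_k/2$. With Lemmas 4.1 and 4.2, this yields
$$\alpha_k\nu_k^2\ge\tfrac12,\qquad\nu_k=\Omega(\sqrt{n/M}),\qquad\nu_k=O(\sqrt n).\tag{9}$$
So $\nu_k$ lies in one of $O(\log n)$ intervals $[\nu,2\nu)$.

Fix such an interval and put $N=\lceil L\rceil$. Suppose that at least $N\lceil8L^2M\rceil$ shortened steps of the class have $\nu_k\in[\nu,2\nu)$. We derive a contradiction. Each of these steps has size at least $1/(8\nu^2)$. We can therefore select $k_1<\dots<k_N$ among them such that any two satisfy, in the notation of Lemma 4.4,
$$T\ge L^2M/\nu^2.\tag{10}$$

Let $\hat s$ be the componentwise maximum of $s$ over the class, and put $Z(y)=\operatorname{diag}(e-(c-A^Ty)/\hat s)$. Then $\|Z(y^l)\|\le2/3$ for every $l$ in the class. For selected indices $k,l$ and a vector $r$, consider the system
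$$A\xi=0,\qquad\eta\in\operatorname{range}A^T,\qquad s^l\xi+x^k\eta=r.$$
Let $\Pi_k$ be the orthogonal projector onto $\{\sqrt{\hat s/x^k}\,\xi:A\xi=0\}$. The vector $\zeta=\sqrt{\hat s/x^k}\,\xi+\sqrt{x^k/\hat s}\,\eta$ satisfies $(I-Z(y^l)\Pi_k)\zeta=r/\sqrt{x^k\hat s}$. Thus, with $i=i(k)$,
$$\Theta_{kl}(r):=\sqrt{x_i^k/\hat s_i}\;\eta_i=e_i^T(I-\Pi_k)\sum_{p\ge0}\big(Z(y^l)\Pi_k\big)^p\frac r{\sqrt{x^k\hat s}}.\tag{11}$$
In particular, $|\Theta_{kl}(r)|\le3\|r/v^k\|$.

For $l=k$ and $r=g(v^k)$, the system is (2). Hence
$$|\Theta_{kk}(g(v^k))|=\sqrt{s_i^k/\hat s_i}\;\nu_k\ge\nu/\sqrt3.\tag{12}$$
For $l>k$ and $r=w^l-w^k$, the solution is $(x^l-x^k,s^l-s^k)$. Hence $|\Theta_{kl}(w^l-w^k)|\le\sqrt{x_i^k\hat s_i}\le4t_0$. By linearity and Lemma 4.4, followed by (8)–(10),
$$|\Theta_{kl}(g(v^k))|=O\Big(\frac{t_0}T+\sqrt{\frac MT}+\frac{\sqrt M}{t_0}\Big)=O(\nu/L).\tag{13}$$

Now take $r=g(v^k)$ in (11), and truncate the series after $p=D=\lceil2\log n\rceil$. This gives a polynomial $\chi_k$ of degree at most $D$, evaluated at $y^l\in\mathbb R^m$. The truncation error is at most $6\delta_k(2/3)^{D+1}\le1$, and $1\le\nu/L$.

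The matrix $F_{pq}=\chi_{k_p}(y^{k_q})/\nu$ has rank at most $R=\binom{D+m}m=O(\log^mn)$. Its entries are at most $n$ in absolute value. By (12), $|F_{pp}|\ge1/2$. By (13), $\sum_{q>p}F_{pq}^2=O(N/L^2)\le1$. Lemma 4.5 gives $N=O(\log^{m+1}n)$, which contradicts $N\ge L$. $\square$

## 5 A family of hard problems

In this section $m\ge4$. The problem consists of $d$ levels, each of which turns an input variable into an output variable that oscillates much faster. A level works as intended only if its products $x_js_j$ are small. We show that larger products force a run to be long in a Riemannian sense, which a run with few steps cannot be.

### 5.1 The construction

Let $H=2^J$ be the largest power of two not exceeding $n^{1/(2d-1)}$. Put
$$B=J+2,\qquad\Lambda=(\log n)^{d+3},\qquad N=\lfloor\Lambda^{-7}\sqrt{n/H}\rfloor,\qquad\beta=6/\theta,$$
$$\gamma_1=(8BN)^{-2},\qquad\gamma_l=(8BH)^{-2}\ \ (l\ge2),\qquad\kappa_1=n/\Lambda,\qquad\kappa_{l+1}=\gamma_l\kappa_l/(4B).$$

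Each level has *nodes* in $[0,B]$, divided into two *families* $P^+$ and $P^-$.

- At level 1 the nodes are $k/N$ for $0\le k\le N$.
- At levels $2,\dots,d$ the nodes are $i+k2^{-i}$ for $1\le i\le J$ and $0\le k<2^i$, together with $0\in P^-$ and $B\in P^+$. We call $[i,i+1]$ *zone $i$*. Its spacing is $2^{-i}$.

In both cases a node with even $k$ belongs to $P^+$, and one with odd $k$ to $P^-$.

Problem $(D)$ has the variables $u_1,z_1,\dots,u_d,z_d$. It minimizes $\sum_l\kappa_lz_l-(n'/\beta)u_1$. Level $l<d$ has the constraints
$$s_p:=z_l\pm\gamma_lu_{l+1}-2pu_l+p^2\ge0\qquad(p\in P^\pm).\tag{14}$$
Level $d$ has only the constraints for $p\in P^+$, with $u_{d+1}=0$. In addition there are $n'$ copies of the constraint
$$s_\circ:=\beta-1-u_1\ge0.$$
If $m$ is odd, we add a separate nonnegative variable with cost 1. We choose $n'$ so that there are $n$ constraints in total. Then $n-n'=O(\sqrt n)$.

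**Lemma 5.1** *The matrix $A$ has rank $m$, and both problems are strictly feasible. For every feasible $x$, the sum of $x_p$ over any family of constraints of level $l$ is at least $\kappa_l/4$. The mean of $x$ over the $n'$ copies is $(1-O(1/\Lambda))/\beta$.*

**Proof** The slacks determine $u_1$, then $z_1$ and $u_2$, and so on. Hence the rank is $m$. The point $u=0$, $z=e$ is strictly feasible.

Let $X_l^\pm$ be the sums of $x_p$ over the two families of level $l$, with $X_d^-=0$, and let $x_\circ$ be the mean over the copies. The equations $Ax=b$ read
$$X_l^++X_l^-=\kappa_l,\qquad\gamma_l(X_l^+-X_l^-)=2\sum_{\text{level }l+1}px_p\ \ (l<d),\qquad n'x_\circ=\frac{n'}\beta-2\sum_{\text{level }1}px_p.$$
The right side of the second equation lies in $[0,2B\kappa_{l+1}]=[0,\gamma_l\kappa_l/2]$. The bounds follow. A positive solution is obtained by solving from level $d$ back to level 1. $\square$

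We start the algorithm at the point of the central path with $\mu=1$. Directions and relative changes are invariant under the scaling of Section 2, so we keep the present coordinates. By symmetry, all $n'$ copies have the same value $x_\circ$ during the run.

Let $W_l$ be the sum of $x_ps_p$ over the levels $l,\dots,d$. At a given level, put $r^\pm=\min_{p\in P^\pm}s_p$ and $D^\pm(u)=\operatorname{dist}(u,P^\pm)^2$. Lemma 5.1 and (14) give
$$0<r^\pm\le4W_l/\kappa_l,\qquad s_p=r^\pm-D^\pm(u_l)+(u_l-p)^2\quad(p\in P^\pm),\tag{15}$$
$$2\gamma_lu_{l+1}=D^-(u_l)-D^+(u_l)+r^+-r^-\qquad(l<d).\tag{16}$$

### 5.2 The length of a run

Consider a run with $\Gamma$-bounded steps. Let $K$ be the number of steps until $x_\circ s_\circ\le1-\theta/2$ holds for the first time, and assume that $K$ is finite. Join these iterates by line segments to obtain a continuous feasible path.

For a time interval $I$ and a constraint $j$, put
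$$\operatorname{len}_j(I)=\int_I\omega_j\,dt,\qquad\omega_j^2=\frac{x_j\dot s_j^2}{s_j}+\frac{s_j\dot x_j^2}{x_j}.$$
Let $\operatorname{len}(I)=\int_I(\sum_j\omega_j^2)^{1/2}dt$, where the sum runs over the $O(H)$ constraints of levels $2,\dots,d$. By Minkowski's inequality,
$$\operatorname{len}(I)^2\ge\sum_j\operatorname{len}_j(I)^2.\tag{17}$$

**Lemma 5.2** *Along the path, $u_1$ moves from below 0 to above 1. Each product $x_js_j$ is $O(1)$ and has total variation $O(1)$. The length of the whole path is $O(\sqrt{KH})$.*

**Proof** By Lemma 5.1, $u_1=\beta-1-\beta x_\circ s_\circ(1+o(1))$. This is $-1+o(1)$ at the start and at least $2-o(1)$ at the end.

In each of the $K$ steps, $\mu\le1-\theta$ and $x_\circ s_\circ>1-\theta/2$. Hence $v_\circ^2\ge1+\theta/2$ and $g(v_\circ)\le-\theta/2$. The gap changes by $\alpha\mu\sum_jg(v_j)$, which is at most $-\alpha\mu\theta n/4$ because $g\le2$. The gap starts at $n$ and stays positive, so $\sum_k\alpha_k\mu_k\le4/\theta$.

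Fix $j$, and write $\sigma_x,\sigma_s$ for the relative changes of $x_j,s_j$ in a step. For either of them, (7) gives
$$(x_js_j)_++x_js_j\sigma^2\le x_js_j+2\Gamma\alpha\mu.$$
By summation, $x_js_j=O(1)$ at all iterates, and
$$\sum_kx_j^ks_j^k(\sigma_x^2+\sigma_s^2)=O(1).\tag{18}$$
On a segment parametrized by $t\in[0,1]$, the derivative of the product is at most $2\alpha\mu+x_j^ks_j^k(\sigma_x^2+\sigma_s^2)$. So its total increase is $O(1)$, and therefore so are its values and its total variation.

On the same segment, $\omega_j^2\le\Gamma x_j^ks_j^k(\sigma_x^2+\sigma_s^2)/(1-t)$. Since $(1-t)^{-1/2}$ is integrable, (18) and the Cauchy–Schwarz inequality give the length bound. $\square$

**Lemma 5.3** *Suppose that $\sqrt{s_j}$ varies by at least $\omega$ on $I$, and that $\sqrt{s_j(t)}\ge\omega$ for some $t\in I$. Then $\operatorname{len}_j(I)\ge\frac12\omega\sqrt{x_j(t)}$.*

**Proof** Put $\xi=\sqrt{x_j}$ and $\eta=\sqrt{s_j}$, so that $\omega_j=2(\xi^2\dot\eta^2+\eta^2\dot\xi^2)^{1/2}$. Consider the rectangle $|\xi-\xi(t)|\le\xi(t)/2$, $|\eta-\eta(t)|\le\omega/2$. Starting from time $t$, forward or backward, the path reaches its boundary within $I$. Inside the rectangle, $\omega_j\ge\max\{\xi(t)|\dot\eta|,\omega|\dot\xi|\}$. Reaching any side therefore takes length at least $\omega\xi(t)/2$. $\square$

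### 5.3 Oscillation from level to level

Let $l\ge2$. A *$U$-sweep of level $l$* is a time interval with $u_l\le-U$ at one endpoint and $u_l\ge U$ at the other. A $B$-sweep is *good* if $W_l\le\kappa_l/\Lambda^2$ throughout. It is *short* if its length is at most $\sqrt{\kappa_l}/\Lambda^2$. Intervals are called disjoint if their interiors are.

**Lemma 5.4** *Let $I$ be a $U$-sweep of level $l\ge2$, with $U\ge16B^2$ and $W_l\le\kappa_lU/\Lambda$ on $I$. Then $\operatorname{len}(I)\ge\frac14\sqrt{W_l(t)}$ for all $t\in I$.*

**Proof** For $l\le k\le d$, put $U_k=U(4\gamma_l)^{-(k-l)}\ge U$. Then $\kappa_kU_k=\kappa_lU(16B)^{-(k-l)}$. By (15), $r^\pm\le U_k/16$ at level $k$ throughout $I$.

The two outermost nodes at each end are at least 1 apart. This gives $D^-(u)-D^+(u)\ge u$ for $u\ge2B$, and $D^-(u)-D^+(u)\le u$ for $u\le0$. By (16) and induction on $k$, each $u_k$ takes all values in $[-U_k,U_k]$ on $I$.

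Consider a constraint $p$ of level $k$. Let $p_{\min}$ and $p_{\max}$ be the extreme nodes of its family, so that $p_{\max}-p_{\min}\ge1$. When $u_k=0$, (15) gives $s_p\le U_k/16+B^2\le U_k/8$. When $u_k=U_k$, we have $s_p\ge s_p-s_{p_{\max}}\ge(p_{\max}-p)U_k$. Likewise $s_p\ge(p-p_{\min})U_k$ when $u_k=-U_k$. One of these two bounds is at least $U_k/2$.

So $s_p$ varies by a factor of at least 4 on $I$. Lemma 5.3, with $\omega=\frac12\sqrt{s_p(t)}$, gives $\operatorname{len}_p(I)\ge\frac14\sqrt{x_p(t)s_p(t)}$. Now apply (17). $\square$

In a good sweep of level $l$, let $t(q)$ be the first time at which $u_l=q$. This is a monotone function of $q\in[0,B]$. A node $q$ in a zone of spacing $\Delta$ is *sharp* if, at time $t(q)$, each family of constraints of the level has $r^\pm\le\Delta^2/2$.

**Lemma 5.5** *Let $I$ be a short good sweep of level $l$. Let $5\le i\le J$ and $\Delta=2^{-i}$. The middle half of zone $i$ contains at least $1/(8\Delta)$ disjoint pairs of adjacent sharp nodes. If $l<d$, then $I$ contains $1/(8\Delta)$ disjoint $\Delta^2/(4\gamma_l)$-sweeps of level $l+1$.*

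**Proof** Fix a family, and write $r(q)$ for its least slack at time $t(q)$. By (15), $r(q)\le4/\Lambda^2$.

Let $q$ be a node in the middle half with $r(q)>\Delta^2/2$. Let $\varrho$ be the least of the numbers $4\Delta,8\Delta,16\Delta,\dots$ such that $r\le\varrho^2/16$ on $Q=[q-\varrho,q+\varrho]$. Then $\varrho\le\max\{4\Delta,16/\Lambda\}\le1/8$, so $D^\pm\le\Delta^2\le\varrho^2/16$ on $Q$. Some $q^*\in Q$ has $r(q^*)\ge\varrho^2/64$. This follows from minimality, or from $r(q)>\Delta^2/2$ if $\varrho=4\Delta$.

By (15), for every $p$ in the family and every $q'\in Q$,
$$\big|\sqrt{s_p(t(q'))}-|q'-p|\big|\le\varrho/4.$$
Since $|q'-p|$ varies by at least $\varrho$ on $Q$, the quantity $\sqrt{s_p}$ varies by at least $\varrho/2$ between the times $t(q\pm\varrho)$. Apply Lemma 5.3 at time $t(q^*)$ with $\omega=\varrho/8$. By (17) and Lemma 5.1, this time interval has length at least $\varrho\sqrt{\kappa_l}/32$.

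By the Vitali covering lemma, we can choose disjoint intervals $Q$ whose threefold enlargements cover all such nodes $q$. Their time intervals are disjoint, and each enlargement contains at most $7\varrho/\Delta$ nodes. Counting both families, the number of non-sharp nodes in the middle half is at most
$$\frac{448\operatorname{len}(I)}{\Delta\sqrt{\kappa_l}}\le\frac1{8\Delta}.$$
The middle half contains $1/(4\Delta)$ disjoint pairs of adjacent nodes, so the first claim follows.

For $l<d$, (16) gives $\pm u_{l+1}\ge\Delta^2/(4\gamma_l)$ at a sharp node of $P^\pm$. So each sharp pair yields a sweep. $\square$

**Lemma 5.6** *The following hold.*

(a) *The path contains $N$ disjoint good sweeps of level 2.*

(b) *Let $2\le l<d$, and let $I$ be a short good sweep of level $l$ on which $W_{l+1}$ varies by at most $\kappa_{l+1}/(2\Lambda^2)$. Then $I$ contains $H/8$ disjoint good sweeps of level $l+1$.*

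(c) *A short good sweep of level $d$ has at least $H/32$ iterates in its interior.*

**Proof** (a) By Lemma 5.2, $u_1$ passes all nodes of level 1. Suppose that $u_1$ is at a node and some family has $r^\pm>1/(2N^2)$. By (15), a constraint of that family whose node is at distance $k/N$ has $s_p\ge\max\{k^2,1\}/(2N^2)$. Since $x_ps_p=O(1)$, the sum of $x_p$ over the family is $O(N^2)$. This is less than $\kappa_1/4$, contrary to Lemma 5.1.

Hence (16) gives $\pm u_2\ge1/(4\gamma_1N^2)=16B^2$ at every node of $P^\pm$. This yields $N$ disjoint sweeps. They are good because $W_2=O(H)$ and $\kappa_2\ge H\Lambda^{13}/(256B^3)$.

(b) Let $\bar W$ be the maximum of $W_{l+1}$ on $I$. If $\bar W\le\kappa_{l+1}/\Lambda^2$, apply Lemma 5.5 to zone $J$. It gives $H/8$ disjoint $16B^2$-sweeps, and all of them are good.

Suppose instead that $\bar W>\kappa_{l+1}/\Lambda^2$. Then $W_{l+1}\ge\bar W/2$ on $I$. Choose the largest $i\in\{5,\dots,J\}$ such that $\Delta=2^{-i}$ satisfies
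$$\kappa_l\Delta^2\ge16B\Lambda\bar W.\tag{19}$$
The value $i=5$ qualifies, since $\bar W\le\kappa_l/\Lambda^2$. We also have $\bar W\ge\kappa_l\Delta^2/\Lambda^3$. For $i<J$ this follows from maximality. For $i=J$ it follows from $\kappa_{l+1}=\kappa_l\Delta^2/(256B^3)$.

Lemma 5.5 gives $1/(8\Delta)$ disjoint $U$-sweeps of level $l+1$, with $U=\Delta^2/(4\gamma_l)\ge16B^2$. Inequality (19) says that $\bar W\le\kappa_{l+1}U/\Lambda$, so Lemma 5.4 applies to each of them. Therefore
$$\operatorname{len}(I)\ge\frac1{32\Delta}\sqrt{\bar W/2}\ge\frac{\sqrt{\kappa_l}}{46\Lambda^{3/2}}.$$
This is impossible because $I$ is short.

(c) Put $\Delta=1/H$. By Lemma 5.5, zone $J$ has at least $H/8$ sharp nodes $q\in P^-$. At each time $t(q)$, (15) gives $z_d-u_d^2\in(-\Delta^2,-\Delta^2/2]$.

Suppose that three such times belong to one segment of the path. On that segment, $z_d$ is an affine function of $u_d$. The three nodes are at least $2\Delta$ apart. So the middle value of $z_d-u_d^2$ exceeds the linear interpolation of the outer two by at least $4\Delta^2$, a contradiction. Hence the sweep meets at least $H/16$ segments, and the claim follows. $\square$

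## 6 Complexity of the algorithm

In this section $\psi$ is any kernel satisfying (6), for example (1) or the classical logarithmic kernel. The algorithm starts at $x=s=e$ with $\mu=1$. The numbers $m$, $\theta\in(0,1)$ and $\tau_0>0$ are fixed, $\tau=\tau_0n$, $d=\lfloor m/2\rfloor$, and $n$ is sufficiently large.

**Theorem 6.1** *Let $0<\varepsilon\le1$. On every problem with $m$ constraints and $n$ variables, the algorithm in Fig. 1, with step size (5) and parameters (8), reaches a duality gap $O(\varepsilon)$ after*
$$O\Big(n^{1-\frac1{2d+4}}(\log n)^{4m+8}\log\frac n\varepsilon\Big)$$
*inner iterations.*

**Proof** Consider one outer iteration. A full step has scaled length $h$. By Lemma 4.1, there are $O(\sqrt n/h)=O(n/M)$ full steps.

There are $O(\sqrt n)$ windows. By Lemmas 4.3 and 4.6, the number of shortened steps is
$$O\big(\sqrt n\cdot M^d\log^{m+1}n\cdot L^3M\log n\big)=O\big(L^4\sqrt n\,M^{d+1}\big)=O(L^4n/M),$$
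because $M^{d+2}=\sqrt n$.

The number of outer iterations is $O(\log\frac n\varepsilon)$. At termination, $x^Ts=\mu\|v\|^2=O(n\mu)=O(\varepsilon)$. $\square$

**Theorem 6.2** *Let $m\ge4$, and fix $\Gamma>1$. There is a problem with $m$ constraints and $n$ variables on which every run of the algorithm in Fig. 1 with $\Gamma$-bounded steps needs more than*
$$n^{1-\frac1{2d-1}}(\log n)^{-9d-27}$$
*inner iterations to reduce the duality gap from $n$ to $(1-\theta)n$.*

**Proof** Take the problem of Section 5.1. A gap of at most $(1-\theta)n$ implies $x_\circ s_\circ\le1-\theta/2$. So it suffices to show that $K>n/(H\Lambda^9)$. Suppose that $K\le n/(H\Lambda^9)$.

Put $S_l=N(H/16)^{l-2}$ for $2\le l\le d$. The choice of parameters gives
$$S_l^2\kappa_l\ge\frac n{\Lambda(2^{16}B^3)^{d-1}}\ge\frac n{\Lambda^4},\qquad H^2S_d\le NH^d\le\frac n{\Lambda^7}.\tag{20}$$
We show by induction that there are $S_l$ disjoint good sweeps of level $l$. For $l=2$ this is Lemma 5.6(a).

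Take $S_l$ such sweeps. By Lemma 5.2 and (20), the number of them that are not short is
$$O\big(\Lambda^2\sqrt{KH/\kappa_l}\big)=O\big(S_l\Lambda^4\sqrt{KH/n}\big)=o(S_l).$$
For $l<d$, the total variation of $W_{l+1}$ is $O(H)$. So the number of sweeps that violate the variation condition of Lemma 5.6(b) is
$$O\big(H\Lambda^2/\kappa_{l+1}\big)=O\big(\Lambda^6HS_{l+1}^2/n\big)=O\big(S_l\Lambda^6H^2S_d/n\big)=o(S_l).$$
Thus Lemma 5.6(b) applies to at least $S_l/2$ sweeps. It yields $S_lH/16=S_{l+1}$ disjoint good sweeps of level $l+1$.

At level $d$, at least $S_d/2$ of the sweeps are short. Since $H^{d-1/2}=\Omega(\sqrt n)$, Lemma 5.6(c) gives
$$K\ge S_dH/64=\Omega(NH^{d-1})=\Omega\big(n/(H\Lambda^7)\big).$$
This contradicts the assumed bound on $K$. $\square$

**Corollary 6.3** *Fix $m\ge4$ and $\Gamma>1$, and take $\varepsilon=1$. Let $K(m,n)$ be the maximum, over all problems with $m$ constraints and $n$ variables, of the least number of inner iterations in which the algorithm can terminate using $\Gamma$-bounded steps. Then*
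$$n^{1-\frac1{m-2}-o(1)}\le n^{1-\frac1{2d-1}-o(1)}\le K(m,n)\le n^{1-\frac1{2d+4}+o(1)}\le n^{1-\frac1{m+4}+o(1)}.$$
*In particular, no rule with $\Gamma$-bounded steps attains the bound $O(\sqrt n\log\frac n\varepsilon)$. For $m=4$, such a rule needs $n^{2/3-o(1)}$ iterations in the worst case.*

**Proof** By Lemma 4.1, the steps in Theorem 6.1 are $\Gamma$-bounded for large $n$. By Lemma 3.1(c), every terminated run has gap $O(1)$, so Theorem 6.2 applies. Finally, $m-1\le2d\le m$. $\square$

## 7 Conclusions

We studied the factor $\lambda$ in the bound $O(\lambda\sqrt n\log\frac n\varepsilon)$ of [11], for problems with a fixed number $m$ of constraints and a start on the central path. For $m\ge4$ and steps of bounded growth, the best possible factor is $n^{1/2-1/(m+O(1))}$. The upper bound is attained by the step size of [11] with a safeguard, where $t_0$ and $1/\lambda$ agree up to logarithmic factors. So the standard linear bound can be improved by a power of $n$ for every fixed $m$, but this power shrinks like $1/m$.

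Three questions remain open. The denominators $2d-1$ and $2d+4$ do not match. For $m\le3$ we have not decided whether the square-root bound can be attained. Finally, Theorem 6.2 does not cover steps that multiply a variable by an unbounded factor, which an unrestricted exact line search may do.
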